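# Causal Small Area Estimation with Fewer Respondents than Survey-only Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal small area estimators often borrow strength by assuming that, given the covariates, the area affects neither the outcome nor the treatment. This paper keeps a common linear conditional treatment effect but lets every area have its own covariate distribution, its own treatment mechanism, and its own intercept and slopes on $p$ survey-only confounders. With $m\ge p+2$ respondents per area, least squares removes the area parameters. With fewer, those parameters fit the data exactly and least squares breaks down. We determine the minimax rate in this regime. For $J$ areas and $2\le m\le p+2$, it is
$$J^{-(m-1)/(m+p)},$$
with no logarithmic factor and no smoothness assumption on the covariate densities or propensity scores. We also obtain the exact rate for every Hölder smoothness and for unequal sample sizes. The rate is attained by averaging over random contrasts among the respondents of an area, and a sandwich variance gives simultaneous confidence intervals. For $3\le m\le p+1$, the rate is polynomially faster than anything that can be guaranteed conditionally on the covariates. Area-specific slopes on census covariates are much cheaper: $2p+2$ respondents give the root-$J$ rate for any fixed number of them.

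*Key words and phrases:* Causal inference; Small area estimation; Incidental parameters; Correlated random coefficients; Minimax rate; Radon transform

## 1 Introduction

Evaluating a policy area by area requires information from other areas, because a national survey places few respondents in each. Ito and Sugasawa (2026), building on Kuriwaki and Yamauchi (2021), study this problem when the outcome, the treatment and some confounders are recorded only in the survey. Their estimator rests on area ignorability: people with the same covariates have the same distribution of treatment and potential outcomes wherever they live. Their theory also keeps the number of areas fixed. Yet campaigns and programs are targeted by area, and the same attitude can predict different outcomes in different places. We ask what can be learned when confounding is specific to each area and area samples stay small.

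Model-based causal small area estimation (SAE) describes area differences by random effects (Ranjbar, Salvati and Pacini, 2023). Li, Zhang and Jiang (2026) develop its theory for bounded area samples, with random effects independent of treatment. Area-specific slopes are used in descriptive SAE (Lahiri and Salvati, 2023). Arkhangelsky and Imbens (2024) allow group-level confounding by restricting the distribution of covariates and treatment within groups. Without such restrictions, area coefficients are incidental parameters (Neyman and Scott, 1948).

The closest results concern panels with correlated random coefficients. When a unit has more observations than coefficients, root-$J$ estimation is classical (Chamberlain, 1992; Arellano and Bonhomme, 2012). When the two numbers are equal, Graham and Powell (2012) estimate the common parameters from units with nearly singular designs. That case is developed further by Sasaki and Ura (2021), Botosaru and Powell (2026), and Chen, Jin and Ren (2026). This literature controls bias by assuming smoothness near the singular designs. We know of no minimax theory for fewer observations than coefficients, nor of a result that exploits independent sampling within groups in this problem.

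Such sampling changes the answer. A random contrast among $m$ independent respondents has a density with about $m-2$ derivatives, even if the covariate density is merely bounded. If that density has smoothness $s$, the contrast gains a further $ms$ derivatives. This yields an estimator with a small bias, and a matching lower bound shows that no further gain is possible. For example, with $m=p+1$ and no smoothness, the minimax rate is $J^{-p/(2p+1)}$. No guarantee that holds conditionally on the covariates can be better than $J^{-1/3}$.

Several ingredients have precedents. For $m=2$ the estimator is a pairwise difference estimator (Honoré and Powell, 2005). The smoothing lemma is a multilinear use of the $L^2$ regularity of the Radon transform (Natterer, 1986), related to velocity averaging (Golse et al., 1988). The lower bound uses the tensor norm of Varopoulos (1967) and a reproducing formula over matrices like those of Ólafsson, Ournycheva and Rubin (2006). The idea of hiding a change in the regression by moving a prior on the unknown design density comes from the rough-design literature, especially Aronow and Lopatto (2026); see also Hou and Li (2026). Those two papers treat one large sample with a Hölder regression function.

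Section 2 gives the model and the lower bounds. Section 3 constructs the optimal estimator, develops inference and examines the role of the census. Section 4 discusses what remains open. The Supplementary Material contains the proofs.

## 2 Minimax Rate for Area-specific Average Treatment Effect

### 2.1 Settings and estimand

An individual has an area $A\in\{1,\dots,J\}$, a treatment $T\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and outcome $Y=Y(T)$. The census covariates are $X\in\mathbb R^r$, and the survey-only covariates are $Z\in[0,1]^p$ with $p\ge1$. The estimands are
$$\tau_j=\mathbb E[Y(1)-Y(0)\mid A=j],\qquad j=1,\dots,J.$$
The effect modifiers form a specified subvector $\psi$ of $(1,X',Z')'$ that includes the constant. Write $\Psi=(X',T\psi')'$.

### 2.2 Sampled data

Let $S$ be the sampling indicator, and let $\mathbb E_j$ denote expectation given $A=j$ and $S=1$. Area $j$ has $n_j\le\bar n$ respondents, for whom $(Y,T,X,Z)$ is observed. Given the sample sizes, respondents are independent, and those in area $j$ follow the law given $A=j,S=1$. The census distribution of $X$ in each area and the positive sampling probabilities $\mathbb P(S=1\mid X,A)$ are known.

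Let $J_m$ be the number of areas with $n_j=m$, and suppose that some area has at least two respondents. The numbers $p,r,\bar n$ are fixed while $J$ grows.

### 2.3 Lower bound: assumptions and results

Let $\|\cdot\|_0$ be the supremum norm. For $s>0$, let $\|\cdot\|_s$ be the Hölder norm: the sum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of the top derivatives. Fix $s\ge0$ and constants $c_0,M>0$.

- **(B1)** (Sampling ignorability) $(Y(0),Y(1),T,Z)\perp S\mid X,A$.
- **(B2)** (Unconfoundedness within areas) $(Y(0),Y(1))\perp T\mid X,Z,A,S=1$.
- **(B3)** (Outcome model) For $t=0,1$,
$$\mathbb E_j[Y(t)\mid X,Z]=a_j+b_j'Z+\beta'X+t\,\gamma'\psi .$$
Also $|b_j|\le M$ and $|X|\le M$, and $\varepsilon=Y-\mathbb E_j[Y\mid X,Z,T]$ satisfies $\mathbb E_j[|\varepsilon|^3\mid X,Z,T]\le M$.
- **(B4)** (Overlap) Among respondents in area $j$, $Z$ has a density $g_j$ with $c_0\le g_j\le M$, and $\mathbb E_j\mathrm{Var}_j(\Psi\mid Z)\succeq c_0I$.
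- **(B5)** (Smoothness) The function $g_j$ and the coordinates of $g_j(z)\mathbb E_j[\Psi\mid Z=z]$ have $\|\cdot\|_s\le M$.

For $s=0$, (B5) asks only for boundedness. The matrix condition in (B4) holds if the propensity score $e_j(X,Z)$ is bounded away from 0 and 1 and $\mathbb E_j\mathrm{Var}_j(X\mid Z)$ is bounded below. This follows from the identity, for $v=(v_1',v_2')'$,
$$\mathbb E_j\mathrm{Var}_j(v'\Psi\mid Z)=\mathbb E_j[e_j(1-e_j)(v_2'\psi)^2]+\mathbb E_j\mathrm{Var}_j(v_1'X+e_jv_2'\psi\mid Z).$$

The linear working model of Ito and Sugasawa (2026) is the case in which $a_j,b_j$ and $e_j$ do not depend on $j$. Here $(a_j,b_j,e_j,g_j)$ may vary across areas in any related way. No model is imposed on treatment or area assignment.

Put $\theta=(\beta',\gamma')'$. The assumptions give
$$Y=a_j+b_j'Z+\theta'\Psi+\varepsilon,\qquad \tau_j=\gamma'\mathbb E[\psi\mid A=j].\tag{1}$$

Let $\mathcal P$ be the class of laws satisfying (B1)–(B5) for the given census and sampling design. For the lower bounds, we assume that the matrices $\mathrm{Var}_j(X)$ are uniformly positive definite, that $c_0$ is small enough, and that $M$ is large enough. Constants $c,C$ depend only on these fixed quantities and on the fixed functions introduced in Section 3.

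For $m\ge2$ define
$$\nu(m)=m(1+s)-1,\qquad q(m)=\max\{p+2-m,0\},\qquad \kappa(m)=2+\frac{q(m)}{\nu(m)},$$
and
$$\rho=\min_{m\ge2:\ J_m\ge1}J_m^{-1/\kappa(m)}.\tag{2}$$
The integer $q(m)$ is the codimension of the set of affinely dependent $m$-tuples in $\mathbb R^p$. The number $\nu(m)$ will be the order of the bias. If all areas have $m\le p+2$ respondents and $s=0$, then $\rho=J^{-(m-1)/(m+p)}$.

**Theorem 1.** *There is $c>0$ such that, for every area $j$,*
$$\inf_{\widehat\tau}\ \sup_{\mathcal P}\ \mathbb P(|\widehat\tau-\tau_j|\ge c\rho)\ge\tfrac14 .$$
*This remains true if the outcome is binary and the treatment effect is known to be constant.*

Theorem 2 will show that $\rho$ is attained. In particular, with equal sample sizes, the root-$J$ rate is possible exactly when $m\ge p+2$, for every finite $s$.

### 2.4 Conditioning on the covariates

Fixed effects methods are usually justified conditionally on the design $\mathcal D$, which consists of all sampled $(X,Z,T)$. Here that requirement has a polynomial cost.

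**Proposition 1.** *Let $n_j=m\in\{2,\dots,p+1\}$ for all $j$. Let $Z$ be uniform and $T$ a fair coin, with $X,Z,T$ independent, and let the effect be a constant $\tau$. There is a set of designs of probability at least $1/2$ on which*
$$\inf_{\widehat\tau}\ \sup\ \mathbb P\big(|\widehat\tau-\tau|\ge cJ^{-1/(p+4-m)}\,\big|\,\mathcal D\big)\ge\tfrac14,$$
*where the supremum is over the outcome laws allowed by (B3).*

This rate is slower than $\rho$ unless $(m,s)=(2,0)$. The loss from conditioning on an ancillary design recalls Robins and Ritov (1997). In their example the statistician knows the assignment probabilities. Here the gain comes from the independence of respondents.

Table 1 gives the exponents for seven survey-only covariates, the number used in the application of Ito and Sugasawa (2026).

**Table 1.** Exponent $a$ in the rate $J^{-a}$ for $p=7$.

| Respondents per area | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
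|---|---|---|---|---|---|---|---|---|
| Conditional guarantee, at best | 1/9 | 1/8 | 1/7 | 1/6 | 1/5 | 1/4 | 1/3 | 1/2 |
| Minimax, $s=0$ | 1/9 | 1/5 | 3/11 | 1/3 | 5/13 | 3/7 | 7/15 | 1/2 |
| Minimax, $s=1$ | 3/13 | 5/16 | 7/19 | 9/22 | 11/25 | 13/28 | 15/31 | 1/2 |

## 3 Causal SAE by Random Contrasts: Estimation and Inference

### 3.1 Random contrasts

Consider an area $j$ with respondents $1,\dots,m$, where $2\le m\le p+1$. Let $\lambda_2,\dots,\lambda_m$ be independent with a $C^\infty$ density $\eta$ supported in $[1,2]$. Set $\lambda_1=-\sum_{i\ge2}\lambda_i$, and write $V(\lambda)=\sum_i\lambda_iV_i$ for any variable $V$. Up to scale, this compares the first respondent with a random convex combination of the others. By (1),
$$Y(\lambda)=\theta'\Psi(\lambda)+b_j'Z(\lambda)+\varepsilon(\lambda).$$
The intercept has disappeared, and the slope matters little when $Z(\lambda)$ is near zero.

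Let $K$ be a $C^\infty$ kernel supported in the unit ball of $\mathbb R^p$, with integral one and vanishing moments of orders $1,\dots,\lfloor\nu(m)\rfloor$. Take $K\ge0$ if $\nu(m)=1$. Put $K_\delta(x)=\delta^{-p}K(x/\delta)$.

To avoid the boundary of the cube, fix $h>0$ so small that, throughout $\mathcal P$,
$$\mathbb E_j\big[\mathrm{Var}_j(\Psi\mid Z)\,\mathbf 1\{Z\in[3h,1-3h]^p\}\big]\succeq \tfrac12c_0I.\tag{3}$$
This is possible because $\Psi$ and $g_j$ are bounded. Let $0\le w\le1$ be a $C^\infty$ function supported inside the cube and equal to one on $[h,1-h]^p$. With $W=\prod_iw(Z_i)$, define
$$H_j=W\,\mathbb E_\lambda\big[K_\delta(Z(\lambda))\Psi(\lambda)\Psi(\lambda)'\big],\qquad
U_j=W\,\mathbb E_\lambda\big[K_\delta(Z(\lambda))\Psi(\lambda)Y(\lambda)\big].\tag{4}$$
Here $\mathbb E_\lambda$ integrates over $\lambda$ with the data held fixed.

For $m\ge p+2$, use ordinary fixed effects regression. Stack the respondents' values in $\boldsymbol\Psi$ and $\mathbf Y$. Let $P$ project onto the column space of the matrix with rows $(1,Z_i')$, and set
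$$H_j=\boldsymbol\Psi'(I-P)\boldsymbol\Psi,\qquad U_j=\boldsymbol\Psi'(I-P)\mathbf Y.\tag{5}$$

In both cases the score is $\phi_j=U_j-H_j\theta$.

**Proposition 2.** *There is $\delta_0>0$ such that the following hold uniformly over $\mathcal P$ when $n_j=m\ge2$ and $\delta\le\delta_0$.*

1. *$|\mathbb E\phi_j|\le C\delta^{\nu(m)}$, and $\mathbb E\phi_j=0$ if $m\ge p+2$.*
2. *$\mathbb E(|\phi_j|+\|H_j\|)^a\le C\delta^{-(a-1)q(m)}$ for $1\le a\le5/2$.*
3. *$\mathbb EH_j\succeq cI$.*

The inequality $|b_j'Z(\lambda)|\le M\delta$ alone would give a bias of order $\delta$. The additional factor $\delta^{m-2+ms}$ comes from averaging over the contrasts.

### 3.2 Estimation of the average treatment effect

**Algorithm 1** (Random contrast estimator).

1. Choose $m$ attaining the minimum in (2). If $m\le p+1$, set $\delta=J_m^{-1/\{2\nu(m)+q(m)\}}$.
2. Compute $H_j$ and $U_j$ for the areas with $n_j=m$.
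3. Set $\widehat\theta=(\widehat\beta',\widehat\gamma')'=(\sum H_j)^{-1}\sum U_j$, summing over these areas. Use zero if the matrix is singular.
4. Report $\widehat\tau_j=\widehat\gamma'\bar\psi_j$. If $\psi$ involves only census covariates, $\bar\psi_j$ is its census mean in area $j$. Otherwise $\bar\psi_j$ is its survey-weighted mean, defined for sampled areas.

**Theorem 2.** *For every $x>0$,*
$$\sup_{\mathcal P}\mathbb P(|\widehat\theta-\theta|>x\rho)\le C(x^{-2}+\rho^2).$$

Let $\bar\tau_j=\gamma'\bar\psi_j$ be the value that an oracle knowing the conditional effect would report.

**Corollary 1.** *If $\rho\to0$, then $\max_j|\widehat\tau_j-\bar\tau_j|=O_p(\rho)$ uniformly over $\mathcal P$. If the effect modifiers are census covariates, then $\bar\tau_j=\tau_j$. In that case $\rho$ is the minimax rate both for each $\tau_j$ and for the maximum error over all areas, including areas with no respondents.*

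When $\psi$ involves $Z$, the oracle itself has a sampling error, because the area mean of $Z$ is estimated from $n_j$ respondents. That error is also present under area ignorability.

### 3.3 Asymptotic properties and variance estimation

With sums over the areas of size $m$ and $\widehat\phi_j=U_j-H_j\widehat\theta$, define
$$\widehat V=\Big(\sum H_j\Big)^{-1}\Big(\sum\widehat\phi_j\widehat\phi_j'\Big)\Big(\sum H_j\Big)^{-1}.$$
Let $\widehat V_\gamma$ be the block corresponding to $\gamma$.

**Theorem 3.** *Fix $m\ge2$ and let $J_m\to\infty$. If $m\le p+1$, choose $\delta$ so that $J_m\delta^{2\nu(m)+q(m)}\to0$ and $J_m\delta^{q(m)}\to\infty$. Along every sequence of laws in $\mathcal P$ with $\mathrm{Var}_j(Y\mid X,Z,T)\ge c_0$,*
$$\widehat V_\gamma^{-1/2}(\widehat\gamma-\gamma)\ \rightsquigarrow\ N(0,I).$$
*Consequently, the intervals*
$$\widehat\tau_j\pm\big\{\chi^2_{\dim\gamma,\,1-\alpha}\ \bar\psi_j'\widehat V_\gamma\bar\psi_j\big\}^{1/2}$$
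*cover all the $\bar\tau_j$ simultaneously with asymptotic probability at least $1-\alpha$.*

### 3.4 Area-specific slopes on census covariates

The slow rates arise because the area distribution of $Z$ is unknown. Slopes on covariates with a known distribution can be removed with far fewer respondents.

**Proposition 3.** *Replace $\beta$ in (B3) by area-specific vectors $\beta_j$, with $|a_j|,|\beta_j|\le M$. Suppose that $J'\to\infty$ areas have at least $2p+2$ respondents. Then $\gamma$ can be estimated with error $O_p(J'^{-1/2})$, uniformly over the model, for every fixed $r$. The case $p=0$ is allowed.*

Thus two respondents per area suffice if all confounders are in the census. In general, by Theorem 1, the number needed for the root-$J$ rate lies between $p+2$ and $2p+2$, whatever the number of census covariates. The proof takes determinants of second-order statistics of the kind used by Robins et al. (2008).

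## 4 Concluding Remarks

Area-specific linear confounding can be removed with as few as two respondents per area, and (2) gives the exact cost in rate. Every further respondent improves the exponent until there are $p+2$ of them. The same results describe a common treatment coefficient in any clustered study with correlated random slopes and independently sampled members.

The analysis assumes a common linear conditional effect and continuous survey-only covariates. Its constants depend on $p$ and $\bar n$ and may be large, and finite-sample performance has not been studied here. Adaptation to unknown $s$ remains open, as does the exact threshold between $p+2$ and $2p+2$ in Section 3.4.

---

# Supplementary Material

Throughout, $\nu=\nu(m)$, $q=q(m)$ and $\tilde z=(1,z')'$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi'x}dx$.

## S1 Proof of Theorem 1

We first interpolate the treatments by an affine function of the covariates, outside a small set of designs. We then express this interpolation as a signed mixture of independent sampling models. Finally we turn the signed mixture into a path of priors.

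For points $z_1,\dots,z_m$, let $d_i$ be the distance from $z_i$ to the affine hull of $z_1,\dots,z_{i-1}$. Put $\mathcal V_i=d_2\cdots d_i$ and $\mathcal V_1=1$. If $D$ has rows $(z_i-z_1)'$, $i=2,\dots,m$, then $\mathcal V_m=\det(DD')^{1/2}$.

**Lemma S1.** *Let $2\le m\le p+1$. Fix $Z_1$, and let $Z_2,\dots,Z_m$ be independent with bounded densities on a fixed cube in $\mathbb R^p$. Uniformly in $Z_1$, for $t>0$ and $0\le a<q+1$,*
$$\mathbb P(d_m\le t\mid Z_1,\dots,Z_{m-1})\le Ct^q,\qquad \mathbb E\,\mathcal V_{m-1}^{-a}\le C_a,\qquad \mathbb P(\mathcal V_m\le t)\le Ct^q.$$

*Proof.* The affine hull of $i-1$ points has dimension at most $i-2$. Its $t$-neighborhood therefore meets the cube in volume at most $Ct^{p+2-i}$. Taking $i=m$ gives the first claim. For $i<m$ the exponent is at least $q+1$, so $\mathbb E[d_i^{-a}\mid Z_1,\dots,Z_{i-1}]\le C_a$. Iterating gives the second claim. Finally, $\mathbb P(\mathcal V_m\le t)\le Ct^q\,\mathbb E\mathcal V_{m-1}^{-q}$. ∎

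Let $\mathcal O=[0,1]^p\times\{0,1\}$, with points $o=(z,t)$ and uniform probability measure $\mu$. For $f$ on $\mathcal O$, put $\|f\|_s=\max_t\|f(\cdot,t)\|_s$. For real $F$ on $\mathcal O^m$, define
$$\|F\|_\otimes=\inf\Big\{\sum_l\prod_{i=1}^m\|f_{li}\|_s:\ F=\sum_lf_{l1}\otimes\cdots\otimes f_{lm}\Big\},$$
where the sums are countable and the equality is pointwise. This norm is invariant under permutations of the arguments, and $\|FG\|_\otimes\le C\|F\|_\otimes\|G\|_\otimes$.

If $F(z)=\int e^{\mathrm i\xi'z}\,d\zeta(\xi)$ for a complex measure $\zeta$ on $\mathbb R^{mp}$, then
$$\|F\|_\otimes\le C\int(1+|\xi|)^{ms}\,d|\zeta|(\xi).\tag{S1}$$
To see this, multiply $F$ by a smooth cutoff $\vartheta$ that is supported in $(-\pi,\pi)^{mp}$ and equals one on the unit cube. The Fourier coefficients of the product are $c_l=(2\pi)^{-mp}\int\hat\vartheta(l-\xi)\,d\zeta(\xi)$. Since $\hat\vartheta$ decays rapidly, $\sum_l(1+|l|)^{ms}|c_l|$ is bounded by the right side of (S1). Each $e^{\mathrm il'z}$ is a product of $m$ factors of Hölder norm at most $C(1+|l|)^s$. Expanding into real and imaginary parts proves (S1).

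**Lemma S2.** *Let $2\le m\le p+1$ and $0<\delta\le1$. There are permutation-symmetric functions $\Gamma:\mathcal O^m\to\mathbb R^{p+1}$ and $\chi:\mathcal O^m\to[0,1]$ such that*
$$\Gamma'\tilde z_i=\chi\,t_i\quad(i=1,\dots,m),\qquad \max_a\|\Gamma_a\|_\otimes\le C\delta^{-\nu},\qquad \mu^m(\chi\ne1)\le C\delta^q.$$

*Proof.* Put $k=m-1$. Choose a smooth $F_0\ge0$ on symmetric $k\times k$ matrices, positive at $I$ and supported in $\{I/2\preceq G\preceq2I\}$. For $E\in\mathbb R^{k\times p}$, let
$$F(E)=F_0(EE'),\qquad N(E)=F(E)\,E'(EE')^{-1}.$$
Both are smooth with compact support, and $EN(E)=F(E)I$.

The measure $d\sigma(B)=|\det B|^{-k}dB$ on invertible $k\times k$ matrices is invariant under left multiplication. If $D$ has full row rank, the substitution $B=(DD')^{1/2}B_0$ gives
$$\int F(B^{-1}D)\,d\sigma(B)=\int F_0\big((B_0'B_0)^{-1}\big)\,d\sigma(B_0).$$
The right side is a finite positive constant. Rescale $F_0$ so that it equals one.

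Let $\mathcal B=\{B:\|B\|^2\le2kp,\ |\det B|\ge\delta\}$, and define
$$\chi=\int_{\mathcal B}F(B^{-1}D)\,d\sigma(B),\qquad L=\int_{\mathcal B}N(B^{-1}D)B^{-1}\,d\sigma(B).$$
Then $0\le\chi\le1$ and $DL=\chi I$. Both $\chi$ and $L$ vanish if $D$ is rank deficient.

If $F(B^{-1}D)\ne0$, then $DD'/2\preceq BB'\preceq2DD'$. Hence $\|B\|^2\le2kp$ and $|\det B|\ge2^{-k/2}\mathcal V_m$. It follows that $\chi=1$ whenever $\mathcal V_m\ge2^{k/2}\delta$. By Lemma S1, $\mu^m(\chi\ne1)\le C\delta^q$.

By Fourier inversion, $N(B^{-1}D)$ is a mixture of the functions $\exp\{\mathrm i\operatorname{tr}(\Xi'B^{-1}D)\}$, with rapidly decaying weight proportional to $\hat N(\Xi)$. As a function of $(z_1,\dots,z_m)$, each has frequency at most $C|\Xi|\,\|B^{-1}\|$. On $\mathcal B$ we have $c\le\|B^{-1}\|\le C/|\det B|$. By (S1), every entry of $L$ has norm at most
$$C\int_{\mathcal B}\|B^{-1}\|^{1+ms}\,d\sigma(B)\le C\int_{\mathcal B}|\det B|^{-\nu-1}\,dB.$$
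Apply Lemma S1 in dimension $k$ to the origin and the rows of $B$. It shows that $\{\|B\|^2\le2kp,\ |\det B|\le t\}$ has volume at most $Ct$. Summing over dyadic ranges of $|\det B|$ bounds the last integral by $C\delta^{-\nu}$. Since $\chi=(DL)_{11}$, we also have $\|\chi\|_\otimes\le C\delta^{-\nu}$.

Set $b=L(t_2-t_1,\dots,t_m-t_1)'$ and $\Gamma=(\chi t_1-b'z_1,\ b')'$. Then $\Gamma'\tilde z_i=\chi t_i$ for every $i$, and the norm bound holds. Averaging $\Gamma$ and $\chi$ over the permutations of the respondents preserves all three properties. ∎

Let $\mathcal G=\{g:\int g\,d\mu=1,\ \|g-1\|_s\le1/2\}$. Its members are densities with values in $[1/2,3/2]$.

**Lemma S3.** *Every symmetric $F$ with $\|F\|_\otimes<\infty$ can be written as a countable sum $F=\sum_lc_lg_l^{\otimes m}$, with $g_l\in\mathcal G$ and $\sum_l|c_l|\le C\|F\|_\otimes$.*

*Proof.* Symmetrize a nearly optimal representation of $F$, with its factors normalized to have norm one. The symmetrization of $f_1\otimes\cdots\otimes f_m$ equals
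$$\frac1{2^mm!}\sum_{\epsilon\in\{-1,1\}^m}\epsilon_1\cdots\epsilon_m\Big(\sum_i\epsilon_if_i\Big)^{\otimes m}.$$
It therefore suffices to treat $f^{\otimes m}$ with $\|f\|_s\le1$.

Write $f=\bar f+f^\circ$, where $\bar f=\int f\,d\mu$ and $\|f^\circ\|_s\le2$. Expand $(1+uf^\circ)^{\otimes m}=\sum_{l=0}^mu^lE_l$. By polynomial interpolation, each $E_l$ is a fixed linear combination of the values at $m+1$ fixed nodes $u\in[-1/4,1/4]$. At these nodes $1+uf^\circ\in\mathcal G$. Finally, $f^{\otimes m}=\sum_l\bar f^{\,m-l}E_l$ and $|\bar f|\le1$. ∎

**The submodel.** In each area, let $(Z,T,Y(0),Y(1))$ be independent of $(X,S)$, and let $(Z,T)$ have density $g\in\mathcal G$. Given $Z$, let the potential outcomes be independent of $T$, take values $\pm1$, and have means $\alpha'\tilde Z+\tau t$. Here $|\alpha|_1\le1/4$ and $0\le\tau\le1/4$.

The nuisance parameter $\omega=(g,\alpha)$ may differ across areas, while $\tau$ is common. The propensity scores lie in $[1/4,3/4]$, so these laws belong to $\mathcal P$. They all have $\tau_j=\tau$. The observed $X$ carry no information and are omitted.

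The data of an area with $m$ respondents have density
$$f_{\omega,\tau}=g^{\otimes m}Q_\tau(\alpha),\qquad Q_\tau(\alpha)=\prod_{i=1}^m\{1+y_i(\alpha'\tilde z_i+\tau t_i)\},$$
relative to the uniform measure. Each factor of $Q_\tau$ lies in $[1/2,3/2]$, so
$$|\partial_\tau f_{\omega,\tau}|\le2m\,f_{\omega,\tau}.\tag{S2}$$

**A signed mixture.** Suppose that $2\le m\le p+1$. Lemma S2 gives
$$\chi\,\partial_\tau f_{\omega,\tau}=\sum_a(g^{\otimes m}\Gamma_a)\,\partial_{\alpha_a}Q_\tau(\alpha).$$

Restrict $\alpha$ to a fixed product grid $\mathcal A\subset\{|\alpha|_1\le1/4\}$ with $m+1$ values per coordinate. The polynomial $Q_\tau$ has degree at most $m$ in $\alpha$. Its derivatives at grid points are therefore fixed linear combinations of its values on $\mathcal A$.

Apply Lemma S3 to each $g^{\otimes m}\Gamma_a$. For every $\omega\in\mathcal G\times\mathcal A$, we obtain countably many coefficients $R(\omega,\omega')$, depending on neither $\tau$ nor the data, such that
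$$\chi\,\partial_\tau f_{\omega,\tau}=\sum_{\omega'}R(\omega,\omega')f_{\omega',\tau},\qquad\sum_{\omega'}|R(\omega,\omega')|\le\Lambda:=C_1\delta^{-\nu}.\tag{S3}$$
The left side sums to zero over $(y_1,\dots,y_m)$. Integrating (S3) thus shows that every row of $R$ sums to zero.

**A path of priors.** Fix any $\omega_0$, and work on the countable set of states reachable from it under $R$. Let $|R|$ be the entrywise absolute value, and define the probability vector
$$\Pi_0\ \propto\ \sum_{l\ge0}(2\Lambda)^{-l}\,|R|^l(\omega_0,\cdot).$$
The series has total mass between 1 and 2. Shifting its index gives $\Pi_0|R|\le2\Lambda\Pi_0$ entrywise.

Set $\Pi_\tau=\Pi_0e^{-\tau R}$. This vector has total mass one, and
$$|\Pi_\tau-\Pi_0|\le\sum_{l\ge1}\frac{\tau^l}{l!}\Pi_0|R|^l\le(e^{2\Lambda\tau}-1)\Pi_0.$$
Hence $\Pi_\tau$ is a probability vector for $0\le\tau\le1/(4\Lambda)$.

Let $\bar f_\tau=\sum_\omega\Pi_\tau(\omega)f_{\omega,\tau}$. The densities and their derivatives are uniformly bounded, and $R$ is bounded on $\ell^1$, so we may differentiate termwise. Since $\partial_\tau\Pi_\tau=-\Pi_\tau R$, (S3) gives
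$$\partial_\tau\bar f_\tau=(1-\chi)\sum_\omega\Pi_\tau(\omega)\,\partial_\tau f_{\omega,\tau}.$$
By (S2), $|\partial_\tau\log\bar f_\tau|\le2m\,\mathbf 1\{\chi\ne1\}$.

For small $\Delta>0$, choose $\delta$ by $\delta^\nu=4C_1\Delta$, so that $\Delta=1/(4\Lambda)$. Then
$$\int\frac{(\bar f_\Delta-\bar f_0)^2}{\bar f_0}\le(e^{2m\Delta}-1)^2\Big(\frac32\Big)^m\mu^m(\chi\ne1)\le C\Delta^2\delta^q\le C\Delta^{\kappa(m)}.\tag{S4}$$

For $m\ge p+2$, keep $\omega$ fixed. Then (S2) bounds the divergence by $C\Delta^2$, which is (S4). For $m=1$, use $\Gamma=(t_1,0,\dots,0)'$ and $\chi=1$. Then $\Lambda$ is a constant and $\bar f_\Delta=\bar f_0$ for small $\Delta$. Unsampled areas contribute no data.

**Testing.** Take $\Delta=c\rho$ with $c\le1$ small. Draw the nuisance parameters independently across areas, from the priors $\Pi_0$ when $\tau=0$ and from the priors $\Pi_\Delta$ when $\tau=\Delta$.

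By (2), $J_m\rho^{\kappa(m)}\le1$ for every $m\ge2$. The chi-square divergence between the two laws of the whole sample is therefore at most
$$\exp\Big(C\sum_{m\ge2}J_m\Delta^{\kappa(m)}\Big)-1\le e^{C\bar nc^2}-1.$$
For small $c$ this is at most one, so the total variation distance is at most $1/2$. Any estimator then has error at least $\Delta/2$ with probability at least $1/4$ under one of the two mixtures. The supremum over $\mathcal P$ is at least as large. ∎

## S2 Proof of Proposition 1

Use the binary outcomes of Section S1. When $D$ has full row rank, its Moore–Penrose inverse has norm at most $C/\mathcal V_m$. In every area with $\mathcal V_m\ge C_2\Delta$, for $C_2$ large, the equations $\alpha_j'\tilde Z_i=\Delta T_i$ thus have a solution with $|\alpha_j|_1\le1/4$.

Given $\mathcal D$, compare two outcome laws. The first has $\tau=\Delta$ and all $\alpha_j=0$. The second has $\tau=0$, uses the solution above in areas with $\mathcal V_m\ge C_2\Delta$, and has $\alpha_j=0$ elsewhere.

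The two conditional laws agree except in the areas with $\mathcal V_m<C_2\Delta$. By Lemma S1 and Markov's inequality, there are at most $CJ\Delta^q$ such areas with probability at least $1/2$. Each contributes a chi-square divergence of at most $C\Delta^2$. For $\Delta=cJ^{-1/(q+2)}$ the total divergence is at most one, and the testing argument of Section S1 applies. Finally, $q+2=p+4-m$. ∎

## S3 Proof of Proposition 2

**Lemma S4.** *Let $f_1,\dots,f_m$ be supported in $[0,1]^p$, with $\|f_i\|_{s_i}\le1$ on $\mathbb R^p$ and $s_i\ge0$. Let $\eta_2,\dots,\eta_m$ be fixed $C^\infty$ functions supported in $[1,2]$. With $\lambda_1=-\sum_{i\ge2}\lambda_i$, put*
$$\Phi(\xi)=\int\prod_{i=1}^m\hat f_i(\lambda_i\xi)\prod_{i=2}^m\eta_i(\lambda_i)\,d\lambda_2\cdots d\lambda_m.$$
*Then, for $R\ge1$,*
$$\int_{R\le|\xi|\le2R}|\Phi(\xi)|\,d\xi\le CR^{-(m-2)-\sum_is_i}.$$

*Proof.* Fix a unit vector $e$ and $t\in[R,2R]$. Let $F_i(x)$ be the integral of $f_i$ over the hyperplane $e'z=x$. Then $\hat F_i(y)=\hat f_i(ye)$ and $\|F_i\|_{s_i}\le C$.

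Define functions $G_i$ on $\mathbb R$ by
$$\hat G_1(y)=\mathbf 1\{m-1\le-y/t\le2(m-1)\}\,\hat F_1(y),\qquad \hat G_i(y)=\eta_i(y/t)\,\hat F_i(y)\quad(i\ge2).$$
Substituting $y_i=t\lambda_i$ and using Plancherel's theorem gives
$$\Phi(te)=t^{-(m-1)}\int\hat G_1(-y)\,(\hat G_2*\cdots*\hat G_m)(y)\,dy=\Big(\frac{2\pi}t\Big)^{m-1}\int G_1\cdots G_m\,dx.$$

For $i\ge3$, $G_i$ is the convolution of $F_i$ with a fixed Schwartz function rescaled to width $1/t$. All moments of that function vanish, because $\eta_i$ vanishes near zero. Taylor's theorem gives $\|G_i\|_\infty\le CR^{-s_i}$. For $s_i=0$ this is simply boundedness.

For $i=1,2$, we have $\|G_i\|_2\le CB_i(e)$, where $B_i(e)^2=\int_{|y|\ge R}|\hat f_i(ye)|^2dy$. In polar coordinates,
$$\int_{|e|=1}B_i(e)^2\,de\le CR^{-(p-1)}\int_{|\xi|\ge R}|\hat f_i|^2\le CR^{-(p-1)-2s_i}.$$
For the last step, convolve $f_i$ with a Schwartz kernel of width $1/R$ whose Fourier transform equals one near zero and vanishes for $|\xi|\ge R$. By Taylor's theorem and compact support, the $L^2$ approximation error is at most $CR^{-s_i}$.

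These bounds give
$$|\Phi(te)|\le CR^{-(m-1)-\sum_{i\ge3}s_i}B_1(e)B_2(e).$$
Integrate against $t^{p-1}dt\,de$ and apply the Cauchy–Schwarz inequality in $e$. The resulting power of $R$ is $p-(m-1)-(p-1)-\sum_is_i$, as claimed. ∎

We first prove the proposition for $m\le p+1$.

**Moments.** Put $\zeta=\delta^{-p}\,\mathbb P_\lambda(|Z(\lambda)|\le\delta)$. By (4),
$$|\phi_j|+\|H_j\|\le C\zeta\Big(1+\sum_i|\varepsilon_i|\Big).$$

Recall that $Z(\lambda)=\sum_{i\ge2}\lambda_i(Z_i-Z_1)$. For fixed $\lambda_m$, the set of $(\lambda_2,\dots,\lambda_{m-1})$ with $|Z(\lambda)|\le\delta$ has volume at most $C\delta^{m-2}/\mathcal V_{m-1}$. Hence $\zeta\le C\delta^{-q}/\mathcal V_{m-1}$, a bound that is immediate when $m=2$.

Since $\lambda_m\ge1$ and $Z_m$ has a bounded density, $\mathbb E[\zeta\mid Z_1,\dots,Z_{m-1}]\le C$. For $1\le a\le5/2$ we have $a-1<q+1$, so Lemma S1 yields
$$\mathbb E\zeta^a\le C\delta^{-(a-1)q}\,\mathbb E\,\mathcal V_{m-1}^{-(a-1)}\le C\delta^{-(a-1)q}.$$
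Together with the conditional moment bound in (B3), this proves part 2.

**Bias.** For a bounded function $V$ of the data and $\lambda$, let $\Phi_V(\xi)=\mathbb E[WVe^{-\mathrm i\xi'Z(\lambda)}]$, where the expectation includes $\lambda$. For smooth compactly supported $L$ and $L_\delta=\delta^{-p}L(\cdot/\delta)$, Fourier inversion gives
$$\mathbb E[WVL_\delta(Z(\lambda))]=(2\pi)^{-p}\int\hat L(\delta\xi)\,\Phi_V(-\xi)\,d\xi.\tag{S5}$$

The errors have conditional mean zero, so
$$\mathbb E\phi_j=\delta\,\mathbb E[W\Psi(\lambda)L_\delta(Z(\lambda))],\qquad L(x)=(b_j'x)K(x).$$
If $\nu=1$, this is at most $C\delta\,\mathbb E\zeta\le C\delta$ in norm.

Suppose that $\nu>1$, and let $V$ be a coordinate of $\Psi(\lambda)=\sum_{i\ge2}\lambda_i(\Psi_i-\Psi_1)$. By independence of the respondents, $\Phi_V$ is a finite sum of functions of the form in Lemma S4. Each $\eta_i$ is $\eta$ times a monomial. Each $f_i$ is $wg_j$ or a coordinate of $wg_j\mathbb E_j[\Psi\mid Z=\cdot]$, extended by zero. By (B5), the lemma applies with every $s_i=s$ and gives
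$$\int_{R\le|\xi|\le2R}|\Phi_V|\le CR^{-(\nu-1)}.$$

The moment conditions on $K$ imply $|\hat L(\xi)|\le C\min\{1,|\xi|^{\lfloor\nu\rfloor}\}$. Also $\Phi_V$ is bounded, and $\lfloor\nu\rfloor>\nu-1>0$. Hence (S5) is bounded in absolute value by
$$C\delta^{\lfloor\nu\rfloor}+C\sum_{R=1,2,4,\dots}\min\{1,(\delta R)^{\lfloor\nu\rfloor}\}\,R^{-(\nu-1)}\le C\delta^{\nu-1}.$$
This proves part 1.

**Positivity.** Fix a unit vector $v$ and take $V=\{v'\Psi(\lambda)\}^2$. Let $F$ be the density of the measure $B\mapsto\mathbb E[WV\mathbf 1\{Z(\lambda)\in B\}]$. Then $v'\mathbb EH_jv=\int K_\delta F$. Since $|\lambda_1|\ge1$,
$$\mathbb E[V\mid\lambda,Z_1,\dots,Z_m]\ge\mathrm{Var}_j(v'\Psi_1\mid Z_1).$$

Restrict $Z_1$ to $[3h,1-3h]^p$, and restrict $Z_3,\dots,Z_m$ to lie within supremum distance $h/(2m)$ of $Z_1$. The latter event has conditional probability bounded below. For $|x|\le h$, the value of $Z_2$ that solves $Z(\lambda)=x$ is then within supremum distance $2h$ of $Z_1$. At that value $W=1$, and the conditional density of $Z(\lambda)$ at $x$ is at least $2^{-p}c_0$. By (3), $F\ge c$ almost everywhere on $\{|x|\le h\}$.

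If $(m,s)=(2,0)$, then $K\ge0$, and part 3 follows for $\delta\le h$.

Otherwise, expand the square in $V$. In each term, at most one factor $f_i$ involves a conditional second moment of $\Psi$. That factor is bounded, and the others have smoothness $s$. Lemma S4 bounds the dyadic integrals of $|\Phi_V|$ by $CR^{-(m-2)-(m-1)s}$, which is a negative power of $R$. Thus $F$ is continuous and $F(0)\ge c$. By (S5),
$$\Big|\int K_\delta F-F(0)\Big|\le C\int\min\{1,|\delta\xi|\}\,|\Phi_V(\xi)|\,d\xi.$$
The right side tends to zero with $\delta$, uniformly over $\mathcal P$ and $v$. This proves part 3.

**The case $m\ge p+2$.** Here $\phi_j=\boldsymbol\Psi'(I-P)\boldsymbol\varepsilon$ and $H_j$ is bounded, which gives parts 1 and 2. Conditional independence given the $Z_i$ yields
$$v'\mathbb EH_jv\ge\mathbb E\big[(I-P)_{11}\mathrm{Var}_j(v'\Psi_1\mid Z_1)\big].$$
Consider the event that $Z_2,\dots,Z_{p+2}$ lie in small fixed neighborhoods of the origin and the $p$ coordinate unit vectors, respectively. It is independent of $Z_1$, and its probability is bounded below. On this event, $\tilde Z_1$ is a linear combination of $\tilde Z_2,\dots,\tilde Z_{p+2}$ with bounded coefficients. There is then a vector $u$ with $Pu=0$, $u_1=1$ and $|u|\le C$, so $(I-P)_{11}\ge|u|^{-2}\ge c$. Assumption (B4) now gives part 3. ∎

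## S4 Proofs of Theorem 2 and Corollary 1

We may assume that $\rho$ is small, since otherwise the bound holds after enlarging $C$. Let $\bar H$ and $\bar\phi$ be the averages over the $J_m$ areas used. Proposition 2, independence across areas and the choice of $\delta$ give
$$\mathbb E|\bar\phi|^2\le C\rho^2,\qquad\mathbb E\|\bar H-\mathbb E\bar H\|^2\le C\rho^2,\qquad\mathbb E\bar H\succeq cI.$$
Indeed, $\delta^{2\nu}=\delta^{-q}/J_m=\rho^2$ when $m\le p+1$. When $m\ge p+2$, the bias is zero and $1/J_m=\rho^2$.

Outside an event of probability at most $C\rho^2$, we have $\bar H\succeq cI/2$. Then $|\widehat\theta-\theta|=|\bar H^{-1}\bar\phi|\le C|\bar\phi|$, and Markov's inequality proves the theorem.

The vectors $\bar\psi_j$ are uniformly bounded, so $\max_j|\widehat\tau_j-\bar\tau_j|\le C|\widehat\gamma-\gamma|$. The corollary follows from this bound, (1) and Theorem 1. ∎

## S5 Proof of Theorem 3

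Read $\delta^q$ as one when $m\ge p+2$. We first bound the variance of the score from below. For a unit vector $v$, write
$$v'\phi_j=\sum_iu_i(\varepsilon_i+b_j'Z_i),\qquad v'H_jv=\sum_iu_i\,v'\Psi_i.$$
Here $u_i=W\mathbb E_\lambda[K_\delta(Z(\lambda))\,v'\Psi(\lambda)\lambda_i]$ under (4), and $u=(I-P)\boldsymbol\Psi v$ under (5). In both cases $u$ depends only on the design.

Under (4), $|Z(\lambda)|\ge\lambda_md_m\ge d_m$, so $u=0$ unless $d_m\le\delta$. Lemma S1 gives $\mathbb P(u\ne0)\le C\delta^q$, and this bound is trivial under (5). By Proposition 2 and the Cauchy–Schwarz inequality,
$$c\le v'\mathbb EH_jv\le C(\mathbb E|u|^2)^{1/2}\delta^{q/2}.$$
Hence $\mathrm{Var}(v'\phi_j)\ge c_0\mathbb E|u|^2\ge c\delta^{-q}$.

It follows that $\mathbb E\bar H$ and $\delta^qJ_m^{-1}\sum\mathrm{Var}(\phi_j)$ lie in compact sets of positive definite matrices. It suffices to argue along subsequences on which they converge, say to $H$ and $\Omega$.

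Put $N=J_m\delta^q$, which tends to infinity. Proposition 2 gives $\bar H\to H$ in probability and $\sqrt N\,\mathbb E\bar\phi\to0$. The Lyapunov ratio of order $5/2$ for the scores is at most
$$C\,\frac{J_m\delta^{-3q/2}}{(J_m\delta^{-q})^{5/4}}=CN^{-1/4}\to0.$$
Therefore $\sqrt N(\widehat\theta-\theta)$ converges in distribution to a centered normal vector with covariance $H^{-1}\Omega H^{-1}$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum x_j|^a\le2\sum\mathbb E|x_j|^a$ for independent centered variables and $1\le a\le2$. Apply it entrywise with $a=5/4$ to obtain
$$\mathbb E\Big\|\frac{\delta^q}{J_m}\sum(\phi_j\phi_j'-\mathbb E\phi_j\phi_j')\Big\|^{5/4}\le CN^{-1/4}.$$
Since $\mathbb E\phi_j\to0$ uniformly, $\delta^qJ_m^{-1}\sum\phi_j\phi_j'\to\Omega$ in probability. Moreover,
$$\frac{\delta^q}{J_m}\sum|\widehat\phi_j-\phi_j|^2\le|\widehat\theta-\theta|^2\,\frac{\delta^q}{J_m}\sum\|H_j\|^2=o_p(1).$$
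Thus $N\widehat V\to H^{-1}\Omega H^{-1}$ in probability, and Slutsky's theorem gives the stated limit.

For every $j$, the Cauchy–Schwarz inequality gives
$$(\widehat\tau_j-\bar\tau_j)^2\le(\bar\psi_j'\widehat V_\gamma\bar\psi_j)\,\big|\widehat V_\gamma^{-1/2}(\widehat\gamma-\gamma)\big|^2.$$
This proves simultaneous coverage. ∎

## S6 Proof of Proposition 3

Put $\tilde X=(1,X')'$ and $V=T\psi$. The matrix $\Sigma_j=\mathbb E_j[\tilde X\tilde X']$ is known from the census and the sampling probabilities.

By (B4), $\mathrm{Var}_j(v'\Psi+u'Z)\ge c_0|v|^2$. The same variance is at least $c|u|^2-C|v|^2$, because $g_j\ge c_0$ and $\Psi$ is bounded. The covariance matrix of $(X,Z,V)$ is therefore uniformly positive definite. In particular, $\Sigma_j^{-1}$ is bounded.

For random vectors $F$ and $G$, define the covariance after regression on $\tilde X$ by
$$\langle F,G\rangle=\mathbb E_j[FG']-\mathbb E_j[F\tilde X']\,\Sigma_j^{-1}\,\mathbb E_j[\tilde XG'].$$
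Two respondents give the unbiased estimate $F_1G_1'-F_1\tilde X_1'\Sigma_j^{-1}\tilde X_2G_2'$.

For a coordinate $V_a$ and a scalar variable $G$, let $D_a(G)$ be the determinant of the $(p+1)\times(p+1)$ matrix $\langle(Z',V_a)',(Z',G)'\rangle$. Estimate its $l$th row from respondents $2l-1$ and $2l$, and let $\widehat D_a(G)$ be the determinant of the estimated matrix. The rows are independent and the determinant is linear in each, so $\widehat D_a(G)$ is unbiased. It is also linear in $G$.

Set $U_j=(\widehat D_a(Y))_a$ and $H_j=(\widehat D_a(V_b))_{a,b}$. For
$$G=Y-\gamma'V=a_j+\beta_j'X+b_j'Z+\varepsilon,$$
the last column of the population matrix is the combination of the first $p$ columns with coefficients $b_j$. Hence $\mathbb E(U_j-H_j\gamma)=0$.

By the Schur complement formula,
$$\mathbb EH_j=\det\langle Z,Z\rangle\,\big\{\langle V,V\rangle-\langle V,Z\rangle\langle Z,Z\rangle^{-1}\langle Z,V\rangle\big\}\succeq cI.$$
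When $p=0$, the terms involving $Z$ are absent. Both $H_j$ and $U_j-H_j\gamma$ have uniformly bounded second moments. The argument of Section S4, applied to the $J'$ areas, shows that $(\sum H_j)^{-1}\sum U_j-\gamma=O_p(J'^{-1/2})$ uniformly over the model. ∎
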